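# Exact forecast horizons for networks of energy stores with random demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal decisions of a single energy store typically depend on only a finite stretch of future costs. We show that this exact locality may fail once two stores share a market, and that a small amount of noise in demand restores it for any number of stores. We allow stores of different capacities, rates and efficiencies, without leakage, joined by lossy lines whose flows are freely controllable. Marginal costs and their slopes are bounded above and away from zero. Demands are independent, or conditionally so, with densities at most $1/\sigma$.

We prove that the expected proportion of decisions whose horizon exceeds $h$ is $O(\sigma^{-1/2}h^{-1/19})$, with a constant polynomial in the parameters of the system. For stationary data every horizon is therefore almost surely finite. When each store fills and empties at bounded intervals, the horizon has an exponential tail and mean $O(\sigma^{-2}\log(2/\sigma))$, which is best possible up to the logarithm. Examples show that otherwise the mean may be infinite, and that the results fail if flows must obey Kirchhoff's voltage law.

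## I. Introduction

How far ahead is it necessary to look in order to operate a collection of energy stores optimally? For one store with convex costs, Cruise, Gibbens and Zachary [1] construct the optimal control forwards in time, and observe that each decision is typically fixed *exactly* by the costs over a short horizon (see also [2]). This justifies rolling-horizon operation, and keeps the computation essentially linear in the length of the period studied.

Energy systems, however, contain many stores, which differ in size, speed and efficiency, and which interact through prices [3], [4]. The argument for one store does not extend to them. A store which fills and then empties forgets its past. With several stores, one may pass its information through the market to another before forgetting it, and this may continue indefinitely.

There is a large literature on forecast horizons, surveyed in [5]. General existence theorems such as that of [6] rely on discounting and on discrete decisions. Results on the exponential decay of sensitivity [7] give approximate locality under uniform regularity conditions. Closest to the present work is that of Prat et al. [8], who characterise horizons for a price-taking store by comparing two extreme terminal levels, and show that a horizon need not exist. For linear models with several stores they suggest applying their test store by store. We know of no earlier bound on exact horizons for general interacting stores.

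We consider stores joined by controllable lines, with smooth, increasing and strongly convex costs. Demand may follow any pattern, provided that it includes an independent random component of size $\sigma$. The precise assumptions are (A1) and (A2) below. We show the following.

1. Most decisions have an exact horizon whose length is polynomial in $1/\sigma$ and in the parameters of the system. If the data are stationary, then almost surely every decision has a finite horizon.
2. If each store fills and empties at bounded intervals, every horizon has mean at most of order $\sigma^{-2}\log(2/\sigma)$, and the problem splits into short pieces which may be solved separately.
3. The noise is essential. Two stores at one location, each filling and emptying every four periods, may need a horizon of order $\sigma^{-2}$, and have none when $\sigma=0$. With market impact, therefore, it is not enough to test the stores one at a time.

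The reason is that influence travels only within clusters of times and places whose prices are locked in fixed ratios. A large cluster must absorb the accumulated fluctuations of its own demand in storage of finite capacity, and so breaks. This idea is borrowed from the argument of Imry and Ma [9] for disordered magnets, made rigorous by Aizenman and Wehr [10]. Our bound on near ties is of the kind introduced by Wegner [11], and the model of bounded densities comes from smoothed analysis [12].

In Section II we formulate the problem and characterise its horizons. In Section III we study the clusters. Sections IV and V prove the two main theorems. Section VI gives examples, and Section VII concludes.

## II. Problem formulation and characterisation of horizons

Time is divided into integer *periods*. There are finitely many locations, and a *node* $v$ is a location together with a period.

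Each store $j$ has a location, a capacity $E_j$, input and output rates $P^i_j$ and $P^o_j$, and an efficiency $\eta_j\in(0,1]$. In each period it has two *items*, a purchase followed by a sale. An item $a$ changes the level of the store by $x_a$.

- For a purchase, $0\le x_a\le P^i_j$, and the store withdraws $x_a/\eta_j$ from its node.
- For a sale, $-P^o_j\le x_a\le0$, and the store withdraws $x_a$.

The level must lie in $[0,E_j]$ after every item. Since costs will be increasing, nothing is gained by both buying and selling in one period, so this is the store of [1].

A *line* joins an ordered pair of locations. In each period it withdraws any chosen flow, between zero and its capacity, at the first location, and delivers a fixed positive fraction of it at the second. Write $y_v$ for the net withdrawal at $v$ by all stores and lines. Given the demand $d_v$, the generation at $v$ is $g_v=d_v+y_v$, and this costs $C_v(g_v)$.

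We make two assumptions.

**(A1)** A constant $\Lambda\ge2$ bounds the numbers of locations, stores and lines, and each of $E_j$, $1/P^i_j$, $1/P^o_j$ and $1/\eta_j$. Each $d_v$ lies in a compact interval $I_v$. Each $C_v$ is twice continuously differentiable, with
$$\Lambda^{-1}\le C_v'\le\Lambda,\qquad \Lambda^{-1}\le C_v''\le\Lambda$$
over the range of $g_v$ permitted by $I_v$ and by the rate and line constraints.

**(A2)** The demands $d_v$ are independent, each with a density at most $1/\sigma$, where $0<\sigma\le1$.

Costs and demand distributions may otherwise vary arbitrarily with $v$. Throughout, $A$ denotes a quantity bounded by an absolute power of $\Lambda$, whose value may change from line to line.

As in [1], the optimisation is deterministic, and is carried out for the realised demands. Let $W$ be a *window* of $T$ consecutive periods, and let $s$ specify the initial and final levels of all the stores. The problem is:

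**P**$(s)$: choose a control $x$, consisting of all items and flows in $W$ and having boundary levels $s$, so as to minimise $\sum_v C_v(g_v)$.

By strict convexity the optimal generation $g$ is unique, and so are the *prices* $\pi_v=C_v'(g_v)$. A control is optimal if and only if it minimises $\langle\pi,y\rangle$ at the prices which it induces.

Say that a period is *settled* in $W$ if the optimal generation at its nodes is the same for every feasible $s$. The restriction of an optimal control to a smaller window is optimal for its own boundary levels. Hence a period settled in $W$ is settled in every larger window, whatever the data outside $W$. Define the *horizon*
$$H_t=\min\{h:\ t\text{ is settled in }[t-h,t+h]\},$$
with $H_t=\infty$ if there is no such $h$. Thus we ask for independence of the distant past as well as of the distant future.

We compare controls $x$ and $x'$ by flow decomposition [13]. For each store, the differences in level form a flow along the time axis, fed by the differences in the items. Hence $x'-x$ is a finite sum of *moves* of three kinds:

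- an *exchange*, which raises one item and lowers another item of the same store by the same amount, or else changes the flow on one line in one period;
- a *boundary move*, which changes one item and one boundary level;
- a shift of all the levels of one store, which does not affect $y$.

Any item, flow or level changed by a move is changed in the same direction as in $x'-x$. Consequently any set of the moves may be added to $x$, or subtracted from $x'$, without violating a capacity or rate constraint.

An exchange alters $y$ by a vector $z=\alpha e_u-\beta e_v$, where $\alpha,\beta>0$ and $e_u,e_v$ are unit vectors. We say that it goes *from* $u$ *to* $v$. Suppose that $x$ and $x'$ are each optimal, for their own demands and boundary levels, with prices $\pi$ and $\pi'$. Then every exchange satisfies
$$\langle\pi,z\rangle\ge0\ge\langle\pi',z\rangle.\tag{1}$$

Write $s\preceq s'$ if under $s'$ every store starts no higher and finishes no lower than under $s$. In this case every boundary move raises its item. We then say that a move *leaves* a set $U$ of nodes if it is either an exchange from $U$ to its complement or a boundary move whose item is in $U$.

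When $T\ge\Lambda^2$ all boundary levels are feasible. Let $s^-$ require all stores to start full and finish empty, and let $s^+$ require the reverse. We use the same superscripts for corresponding optimal controls and prices. The following theorem extends the test of [8]. Its first part is a monotonicity property of the kind studied in [14].

**Theorem 1.** *Assume (A1), let $T\ge\Lambda^2$, and fix the demands. Let $x$ and $x'$ be optimal for $s\preceq s'$.*

*(i) We have $g\le g'$, and $\sum_v\pi'_v(g'_v-g_v)\le\Lambda^2\|s'-s\|_1$.*

*(ii) If $g'$ and $g$ differ somewhere on a set $U$, then some move of $x'-x$ leaves $U$.*

*(iii) A period is settled if and only if $g^+=g^-$ at its nodes. For every choice of boundary levels, some optimal control agrees with $x^-$ in all the items and flows of all the settled periods.*

*Proof.* Put $w_v=\max(\pi_v-\pi'_v,0)$. By (1), each exchange has $\alpha(\pi_u-\pi'_u)\ge\beta(\pi_v-\pi'_v)$, and so $\langle w,z\rangle\ge0$. Boundary moves only increase $y$. Hence $\sum_vw_v(g'_v-g_v)\ge0$. Any term with $w_v>0$ is negative, so $w=0$ and $g\le g'$.

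In the sum in (i), the exchanges contribute at most zero. The boundary moves have total size at most $\|s'-s\|_1$, and each contributes at most $\Lambda^2$ times its size. This proves (i).

For (ii), the sum $\sum_{v\in U}\pi'_v(g'_v-g_v)$ is positive. By (1), only a move which leaves $U$ can contribute positively to it.

The first assertion of (iii) follows from (i). For the second, take $x=x^-$, let $s'$ be arbitrary, and put $U=\{v:g'_v=g_v\}$. An exchange to a node $v\in U$ has
$$0\le\alpha(\pi'_u-\pi_u)\le\beta(\pi'_v-\pi_v)=0.$$
It therefore comes from $U$, and has $\langle\pi',z\rangle=0$. Since $\sum_{v\in U}\pi'_v(g'_v-g_v)=0$, no move leaves $U$.

Thus all the moves which affect $U$ are exchanges within $U$, and their total effect on $y$ is zero. Subtracting them from $x'$ gives an optimal control for $s'$ which agrees with $x^-$ on $U$. The set $U$ contains every settled period. ∎

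Put $r_v=\log(\pi^+_v/\pi^-_v)$. From (i), (A1) and convexity,
$$r_v\ge0,\qquad\sum_vr_v\le A,\qquad\sum_v\big[C_v(g^+_v)-C_v(g^-_v)\big]\le A.\tag{2}$$
So the influence of the boundary is small at most nodes of a long window. We have to show that it is usually zero.

## III. Clusters of prices

In this section we assume (A1) and (A2), and fix a window and deterministic feasible boundary levels.

A *link* is a pair of items of one store, or a line in one period. It joins the two nodes concerned, and its *length* is the difference between their periods. If an exchange along the link has effect $\alpha e_u-\beta e_v$, then the *gap* of the link is
$$\big|\log(\alpha\pi_u)-\log(\beta\pi_v)\big|.$$
The link is *tight* if its gap is zero. The *clusters* are the components of the graph formed by the nodes and the tight links, and $K(u)$ is the cluster containing $u$.

In Section V we shall know that all exchanges between optimal controls are short, and we shall there discard the longer links. The proofs of this section require only that every such exchange is along a link, so they hold with either convention.

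For a set $U$ of nodes put $M(U)=\sum_{v\in U}\pi_v^2/C_v''(g_v)$. Each term lies between $\Lambda^{-3}$ and $\Lambda^3$.

**Lemma 1.** *The prices are Lipschitz functions of the demands. For almost every $d$, we have $\partial\pi_v/\partial d_u=0$ for $v\notin K(u)$, while for $v\in K(u)$,*
$$\frac{\partial\log\pi_v}{\partial d_u}=\frac{\pi_u}{M(K(u))},\qquad\frac{\partial C_v(g_v)}{\partial d_u}=\pi_u\frac{M(\{v\})}{M(K(u))}.\tag{3}$$

*Proof.* For demands $d$ and $d'$, optimality gives $\langle\pi-\pi',y-y'\rangle\le0$. Equivalently, $\langle\pi-\pi',g-g'\rangle\le\langle\pi-\pi',d-d'\rangle$. The Lipschitz property follows from (A1).

A Lipschitz function has zero gradient almost everywhere on its zero set. Apply this to the signed gap of each link. For almost every $d$, the derivative $\partial\log\pi_v/\partial d_u$ then has a common value $c_K$ on each cluster $K$.

When $d'$ is sufficiently close to $d$, (1) shows that every exchange between the two optimal controls is along a link which is tight at $d$. There are no other moves, since the boundary levels agree. Hence $\sum_{v\in K}\pi_v(y'_v-y_v)=0$ for each cluster $K$. Differentiation gives
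$$c_KM(K)=\sum_{v\in K}\pi_v\frac{\partial g_v}{\partial d_u}=\pi_u\mathbf 1\{u\in K\},$$
and (3) follows. ∎

**Lemma 2.** *For a link joining $u$ and $v$, and for $m\ge1$ and $\delta>0$,*
$$\mathbb P\big(v\notin K(u),\ |K(u)|\le m,\ \text{the gap is at most }\delta\big)\le Am\delta/\sigma.$$

*Proof.* Fix all the demands other than $d_u$. For almost every such choice, Lemma 1 shows that $\log(\pi_u/\pi_v)$ is nondecreasing in $d_u$. Its derivative is at least $\Lambda^{-4}/m$ almost everywhere on the stated event. On that event it also lies in a fixed interval of length $2\delta$. The relevant values of $d_u$ therefore have Lebesgue measure at most $2\Lambda^4m\delta$. ∎

The next lemma contains the main idea. We shift the demand in each of several blocks of time. A large cluster forces a certain map to expand volume greatly, whereas the finite capacity of the stores confines the image of that map to a fixed cube.

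**Lemma 3.** *Let $W_1,\dots,W_k$ be disjoint blocks within $W$, each consisting of $L\ge\Lambda^2$ consecutive periods and containing $N$ nodes.*

*(i) The expected number of nodes of $W_1$ which lie in clusters of more than $2N$ nodes is at most $A\sigma^{-1/2}N^{3/4}$.*

*(ii) For an integer $q$ with $2\le q\le N$, let $G$ be the event that some cluster has at least $q$ nodes in each block, and also a node outside the blocks. Then*
$$\mathbb P(G)^2\le AT\left(\frac{AN^{3/2}}{\sigma q^2}\right)^k.$$

*Proof.* By approximation in total variation, we may suppose that each density is continuous and positive on $I_v$, and is still at most $1/\sigma$. Write $d_v=Q_v(\Phi(Z_v))$, where $Q_v$ is the quantile function, $\Phi$ is the standard normal distribution function, and the $Z_v$ are independent standard normal variables.

The variables $V_v=2\min(\Phi(Z_v),1-\Phi(Z_v))$ are independent and uniform on $[0,1]$. Since $Q_v'\ge\sigma$ and $\Phi'(Z_v)\ge V_v/\sqrt{2\pi}$, we have
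$$w_v:=\partial d_v/\partial Z_v\ge\sigma V_v/3.\tag{4}$$

Let $\zeta_i$ be the average of the $Z_v$ over $W_i$. Condition on the deviations from these averages, and on the $Z_v$ outside the blocks. Then $\zeta=(\zeta_1,\dots,\zeta_k)$ has density at most $N^{k/2}$.

Let $F_i$ be the minimum cost for the block $W_i$ alone, when all stores start it empty and finish it full. Let $\pi^{(i)}$ be the corresponding prices, and define
$$R_i=F_i-\sum_{v\in W_i}C_v(g_v).$$
Theorem 1 and (2), applied to $W_i$, give $0\le R_i\le A$, and also $\pi^{(i)}\ge\pi$ on $W_i$. Summing (3) for the block problem gives $\partial F_i/\partial d_u=\pi^{(i)}_u$. The map $\zeta\mapsto R$ is thus Lipschitz, and for almost every conditioning its Jacobian is almost everywhere
$$J_{hi}=\frac{\partial R_h}{\partial\zeta_i}=\sum_{u\in W_i}w_u\left[\pi^{(i)}_u\mathbf 1\{h=i\}-\pi_u\frac{M(K(u)\cap W_h)}{M(K(u))}\right].\tag{5}$$

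Let $\mathcal M$ be the closed convex cone of matrices with nonpositive off-diagonal entries and nonnegative column sums. Then $J\in\mathcal M$. By the matrix-tree theorem, the determinant is a polynomial with nonnegative coefficients in the column sums and the negated off-diagonal entries. Hence
$$\det(J'+J'')\ge\det J'\ge0\qquad(J',J''\in\mathcal M).\tag{6}$$

For any $\zeta$ and $\zeta'$, we have $R(\zeta')-R(\zeta)=\bar J(\zeta'-\zeta)$ for some $\bar J\in\mathcal M$. To see this, mollify $R$, integrate along the segment, and pass to a limit. For $\varepsilon>0$, the matrix $\bar J+\varepsilon I$ is nonsingular by (6). So $\zeta\mapsto R(\zeta)+\varepsilon\zeta$ is injective (compare [15]).

By the area formula, the integral of $\det(J+\varepsilon I)$ over $[-c,c]^k$ is at most $(A+2\varepsilon c)^k$. Letting $\varepsilon\to0$ and then $c\to\infty$ gives $\int\det J\,d\zeta\le A^k$. Therefore
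$$\mathbb E\det J\le(A\sqrt N)^k.\tag{7}$$

For (i), take $k=1$, and let $B$ be the set of nodes to be counted. For $u\in B$, at least half the nodes of $K(u)$ are outside $W_1$. By (4), (5) and (7),
$$\mathbb E\sum_{u\in B}V_u\le A\sqrt N/\sigma.$$
Counting separately the nodes with $V_u\le\kappa$ gives $\mathbb E|B|\le\kappa N+A\sqrt N/(\sigma\kappa)$. Now take $\kappa=\sigma^{-1/2}N^{-1/4}$.

For (ii), associate with each cluster $K$ the numbers
$$a_i=\sum_{u\in K\cap W_i}w_u\pi_u,\qquad p_h=\frac{M(K\cap W_h)}{M(K)}.$$
The matrix with entries $a_i(\mathbf 1\{h=i\}-p_h)$ belongs to $\mathcal M$, and has determinant $(1-\sum_hp_h)\prod_ia_i$. By (5), $J$ is the sum of these matrices over all clusters, together with a nonnegative diagonal matrix.

Let $Y_i$ be the sum of the $q$ smallest $V_u$ in $W_i$. A cluster as in $G$ has $1-\sum_hp_h\ge1/(AT)$ and $a_i\ge\sigma Y_i/A$. So (6) and (7) give
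$$\mathbb E\Big[\mathbf 1_G\prod_iY_i\Big]\le AT\,(A\sqrt N/\sigma)^k.$$

The reciprocal of the $j$th smallest of $N$ independent uniform variables has mean $N/(j-1)$. Taking $j=\lfloor q/2\rfloor+1$ shows that $\mathbb E\,Y_i^{-1}\le6N/q^2$. The $Y_i$ are independent, so the Cauchy–Schwarz inequality gives
$$\mathbb P(G)^2\le\mathbb E\Big[\mathbf 1_G\prod_iY_i\Big]\prod_i\mathbb E\,Y_i^{-1},$$
and (ii) follows. ∎

## IV. The general network

Fix a window with $T\ge\Lambda^2$, and let $D=\{v:r_v>0\}$. In this section clusters and gaps refer to the prices $\pi^-$, and moves are those of $x^+-x^-$. By (1), an exchange from $u$ to $v$ satisfies
$$\text{gap}\le r_v-r_u\le r_v.\tag{8}$$

Every cluster which meets $D$ is left by some move. The difficulty is that this move may be very long, because a store may hold energy untouched for a long time. The following deterministic lemma replaces these moves by links which are mostly short and nearly tight.

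**Lemma 4.** *Assume (A1). To all but at most $A$ of the clusters which meet $D$, we may assign a link joining the cluster to a node outside it, in such a way that the assigned lengths sum to at most $AT$ and the assigned gaps sum to at most $A$.*

*Proof.* For each cluster $K$ meeting $D$, choose a move which leaves $K$, using Theorem 1(ii). If it is along a line, assign that link. These links are distinct and have length zero. By (8) and (2), their gaps sum to at most $A$.

Otherwise the move raises an item at a node of $K$, which we call the *source* of $K$. From there it runs forwards or backwards in time. Call an item *lowered* if $x^+_a<x^-_a$. The *target* of the source is the first lowered item in that direction which is not in $K$. If there is none, the target is the end of the window.

A *group* consists of all the sources having the same store, direction and target. Its *span* is the interval from its farthest source to its target. We treat forward groups, the backward case being symmetric.

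*Monotone chains.* The chosen move extends at least as far as the target. Hence the levels of the store satisfy $S^-<S^+$ throughout the span. In particular, $x^-$ is never full there and $x^+$ is never empty.

Let $\theta_a$ be the logarithm of the unit price of the item $a$, this price being $\pi_v/\eta_j$ for a purchase and $\pi_v$ for a sale. Write $r_a=\theta^+_a-\theta^-_a$, which equals $r_v$ at the node of $a$.

Let $a$ be a source, and let $a'$ be a later item in the span. If $x^-_{a'}$ is above its lower bound, we may slightly raise $a$ and lower $a'$ in $x^-$. If $x^+_{a'}$ is below its upper bound, we may do the reverse in $x^+$. Optimality gives
$$\begin{aligned}\theta^-_a&\ge\theta^-_{a'}&&\text{if $x^-_{a'}$ is above its lower bound},\\ \theta^+_a&\le\theta^+_{a'}&&\text{if $x^+_{a'}$ is below its upper bound}.\end{aligned}\tag{9}$$
A target which is an item satisfies both conditions.

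A source satisfying neither condition is raised by at least $1/\Lambda$. There are at most $2\Lambda^2+1$ such sources in a group, for the following reason. At most one source precedes the last lowered item before the target, since it must be the source of that item's cluster. The other sources lie in a run containing no lowered item. The total increase over this run is at most $2E_j\le2\Lambda$.

Divide the group into at most $2\Lambda^2+3$ chains, each ordered in time. One chain contains the sources satisfying the first condition of (9). Another contains the remaining sources satisfying the second. Each other source forms a chain by itself. If the target is an item, append it to every chain. By (9), either $\theta^-$ or $\theta^+$ is monotone along each chain.

Assign to each source the link to its successor in its chain. The successor is in a different cluster. The only sources without successors are the last members of chains whose target is an end of the window, and there are at most $A$ of these.

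*Lengths.* The lengths in a chain sum to at most the length of the span. For a given store and direction, any point between consecutive items lies in at most two spans. Indeed, let $a^*$ be the first lowered item after the point. A source before the point, whose target is after it, either has target $a^*$ or is the source of the cluster of $a^*$. If $a^*$ does not exist, the target is the end of the window. So the lengths sum to at most $AT$.

*Gaps.* The gap of a link $(a,a')$ is $|\theta^-_a-\theta^-_{a'}|$. If the target is an item $b$, then (9) shows that every source has $[\theta^-_a,\theta^+_a]\subseteq[\theta^-_b,\theta^+_b]$. The monotone sequence belonging to a chain then varies by at most $r_b$. If the target is an end of the window, it varies by at most $3\log\Lambda$.

Passing from $\theta^+$ to $\theta^-$ adds at most twice the sum of the $r_a$ over the chain. Each item is in at most $A$ chains, each node has at most $A$ items, and at most $A$ chains have an end of the window as target. By (2), the gaps sum to at most $A$. ∎

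We can now prove the first main result.

**Theorem 2.** *Assume (A1) and (A2). For every window $W$ of $h$ periods,*
$$\frac1h\sum_{t\in W}\mathbb P(H_t>h)\le A\,\sigma^{-1/2}h^{-1/19}.\tag{10}$$

*Proof.* Put $T=h$, $\varepsilon=T^{-1/19}$ and $L=\lceil\varepsilon^{-4}\rceil$. We may suppose that $L\ge\Lambda^2$, since otherwise (10) is trivial. A period settled in $W$ has $H_t\le h$. By Theorem 1(iii), it is therefore enough to bound $\mathbb E|D|/T$.

Let $N$ be the number of nodes in $L$ periods, and call a cluster *small* if it has at most $2N$ nodes. Cover $W$ by at most $2T/L$ blocks of length $L$, and apply Lemma 3(i) to each. The expected number of nodes outside small clusters is at most $AT\sigma^{-1/2}L^{-1/4}$.

Let $\rho\ge1$ and $0<\delta\le1$. In Lemma 4, at most $AT/\rho$ clusters receive a link longer than $\rho$, and at most $A/\delta$ receive a link with gap greater than $\delta$. There are at most $AT\rho$ links of length at most $\rho$. Applying Lemma 2 to these, in both orientations, bounds the expected number of small clusters meeting $D$ by
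$$A\left(\frac T\rho+\frac1\delta+\frac{T\rho L\delta}{\sigma}\right).$$
Consequently
$$\frac{\mathbb E|D|}{T}\le A\left(\frac L\rho+\frac L{T\delta}+\frac{\rho L^2\delta}{\sigma}+\sigma^{-1/2}L^{-1/4}\right).$$
With $\rho=\varepsilon^{-5}$ and $\delta=\sigma^{1/2}\varepsilon^{14}$, each term is at most $A\sigma^{-1/2}\varepsilon$. ∎

The bound is uniform in the costs and the demand distributions. It therefore remains true when these are themselves random, for example through their dependence on an arbitrary weather process.

**Corollary.** *Suppose that (A1) and (A2) hold, with fixed $\Lambda$ and $\sigma$, conditionally on a random environment. If the sequence of costs and demands is stationary, or periodic in distribution, then almost surely $H_t<\infty$ for every $t$.*

*Proof.* Average (10) over the environment. If the period is $p$ and $h$ is a multiple of $p$, then each $\mathbb P(H_t>h)$ is at most $p$ times the right side of (10). Let $h\to\infty$. ∎

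## V. The "cycling" network

Say that the network is *$\ell$-cycling* if, in every optimal control, each store is at least once empty and at least once full among the ends of any $\ell$ consecutive periods. This is to hold for all windows, all feasible boundary levels, and all demands $d_v\in I_v$. Different stores may reach their bounds at different times. For a single store this is the classical sufficient condition for a horizon (see [8]).

**Theorem 3.** *Assume (A1) and (A2), and suppose that the network is $\ell$-cycling. For every $t$ and $h\ge\ell$, all the periods of $[t-\ell,t+\ell]$ are settled in $[t-h,t+h]$, except with probability at most*
$$A\,\sigma^{-1/2}h^2\exp\left(-\frac{\sigma^2h}{A\ell^4}\right).\tag{11}$$
*In particular, $\mathbb EH_t\le A\ell^4\sigma^{-2}\log(2\ell/\sigma)$.*

*Proof.* Take $t=0$. We may suppose that $h\ge\max(10\ell,\Lambda^2)$, since otherwise (11) is trivial.

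A move changes all the levels over which it passes in the same direction. It therefore cannot pass both a time at which the store is full and a time at which it is empty. Between optimal controls, every exchange thus has length less than $\ell$, and every boundary move has its item within $\ell$ periods of an end of the window. We retain only the links of length less than $\ell$.

*Long clusters are rare.* Say that a cluster *crosses* an interval of periods if it has nodes at or beyond both ends. It then has a node in every $\ell$ consecutive periods of the interval.

Choose a multiple $L$ of $\ell$, with $\max(2\ell,\Lambda^2)\le L\le A\ell^4\sigma^{-2}$, such that the bracket in Lemma 3(ii) is at most $e^{-2}$ when $q=L/\ell$. This is possible because that bracket is at most $A\ell^2/(\sigma\sqrt L)$.

Given an interval of at least $h/5$ periods, omit its first period and place as many blocks of length $L$ as possible in the rest. For any fixed boundary levels, the interval is crossed with probability at most
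$$\beta:=Ah^{1/2}e^{-h/(5L)}.$$

*The boundary has little influence in the middle.* Put $h'=\lfloor h/2\rfloor$, and let $W_0$ be the set of nodes in $[-h',h']$. For $0\le\lambda\le1$, let $s(\lambda)=(1-\lambda)s^-+\lambda s^+$. By Theorem 1(i), the function
$$f(\lambda)=\sum_{v\in W_0}g_v(s(\lambda))$$
is nondecreasing and has Lipschitz constant at most $A$.

Fix $\lambda<1$, and let $\lambda'>\lambda$ be sufficiently close to it. By (1), every exchange between the corresponding optimal controls is along a link which is tight at $\lambda$. So no move leaves a cluster which stays more than $\ell$ periods from both ends of the window. By Theorem 1(ii), generation is unchanged on such a cluster.

The right derivative of $f$ is therefore zero unless some cluster crosses $[h',h-\ell]$ or its mirror image. Integrating over $\lambda$ and taking expectations gives
$$\mathbb E\sum_{v\in W_0}r_v\le A\beta.\tag{12}$$

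*Small influence is usually zero.* Take clusters and gaps at the prices $\pi^-$, and consider the following three events:

- (a) $r_v\le\delta$ throughout $W_0$;
- (b) every link joining two different clusters has gap greater than $\delta$;
- (c) no cluster crosses $[\ell,h'-\ell]$ or its mirror image.

Suppose that all three occur, and let $U$ be the union of the clusters meeting $[-\ell,\ell]$. By (c), a move of $x^+-x^-$ which leaves $U$ must be an exchange to a node of $W_0$. By (8) and (a), its gap is at most $\delta$, contrary to (b). So no move leaves $U$, and Theorem 1 shows that the periods of $[-\ell,\ell]$ are settled.

By (12), event (a) fails with probability at most $A\beta/\delta$. There are at most $Ah^2$ links and $Ah$ nodes, so by Lemma 2, event (b) fails with probability at most $Ah^3\delta/\sigma$. Event (c) fails with probability at most $2\beta$. Taking $\delta=(\beta\sigma/h^3)^{1/2}$ gives (11). Summing the minimum of (11) and $1$ over $h$ gives the bound on the mean. ∎

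On the event in Theorem 3, the levels of the stores are fixed as well as their transactions. For any boundary levels, Theorem 1(iii) gives an optimal control with the same items as $x^-$ on $[t-\ell,t+\ell]$. The levels of each store under the two controls differ there by a constant. This constant is zero, because $x^-$ attains both bounds. Thus any longer problem may be split at the time $t$, and all its decisions up to $t$ may be made without knowledge of the data after $t+h$.

This gives an algorithm for $\ell$-cycling networks which, like that of [1], moves forwards in time.

1. Choose $h$, at most $A\ell^4\sigma^{-2}\log(2\ell/\sigma)$, so that (11) is at most $1/2$. Divide time into windows of length $2h+1$.
2. In each successive window, solve **P**$(s^-)$ and **P**$(s^+)$.
3. Whenever their generation agrees on the middle $2\ell+1$ periods, fix the middle levels at those of $x^-$. Then solve the problem between this point and the last point so fixed.

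The first and last pieces use the given initial and final levels. The resulting control is exactly optimal. Different windows succeed independently, so the lengths of the pieces have geometric tails. Given any exact solver whose running time is polynomial in the length of a piece, the expected total time is linear in the number of periods.

## VI. Examples

In all three examples $C_v(g)=g^2/2$, so that price equals generation. Each demand is a stated mean plus an independent variable uniform on $[-\sigma/2,\sigma/2]$.

**Example 1: two stores acting as a relay.** There is one location, and the mean demands repeat the cycle $10,30,50,30$. Call the periods low, middle, high and middle. There are two stores, each of capacity $2$ and efficiency $1$. The first has $(P^i,P^o)=(2,1)$ and the second has $(P^i,P^o)=(1,2)$. Whatever they do, all low prices are below all middle prices, and these are below all high prices.

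The network is $10$-cycling. Consider a low period with three periods on each side of it in the window. The first store cannot sell at its full rate for three consecutive periods. If it were not empty before the low period, it could profitably sell more at the last earlier opportunity, and replace the energy in the low period. If it were not full afterwards, it could profitably buy more, and sell this at the first later opportunity. Symmetrically, the second store is full before a high period and empty after it.

Now take a window of whole cycles, containing $n$ middle periods with demands $30+\xi_1,\dots,30+\xi_n$. Choose $z_0,\dots,z_n\in[0,1]$. In the cycle containing the middle periods $i$ and $i+1$, let the levels of the two stores change by
$$(2,\ z_i-1,\ -1,\ -z_i)\quad\text{and}\quad(1,\ 1-z_{i-1},\ -2,\ z_{i+1}).\tag{13}$$
This control is feasible, with initial levels $(0,z_0)$ and final levels $(0,z_n)$. The net withdrawal in the $i$th middle period is $z_i-z_{i-1}$. Thus the pair acts on the middle periods as one further store, with level $z_i$, which need never fill or empty.

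The control (13) is optimal whenever all the middle prices have a common value $p$. To see this, give the first store the reference value $p$, except in low periods, where the reference value is the current price. Do the same for the second store, with the exception made in high periods. Every transaction is optimal against the reference value. That value rises only when the store is full, and falls only when it is empty. By [1, Theorem 1], each store is then optimal at the induced prices.

Put $\Xi_i=\xi_1+\dots+\xi_i$. The middle prices are equal when
$$z_i=z_0+\tfrac in(z_n-z_0+\Xi_n)-\Xi_i,$$
and their common value is $30+(z_n-z_0+\Xi_n)/n$. Suppose that $\max_i|\Xi_i|\le1/8$. We may then take $z_0=1/2$ with either $z_n=1/2$ or $z_n=3/4$, so no middle period is settled.

The interval $[t-h,t+h]$ lies in such a window with $n\le h+3$. By Kolmogorov's inequality, every middle period $t$ satisfies
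$$\mathbb P(H_t>h)\ge1-6\sigma^2(h+3).$$
Hence the factor $\sigma^{-2}$ in Theorem 3 cannot be improved. When $\sigma=0$, every middle period has $H_t=\infty$.

**Example 2: an idle store.** This is a random version of an example in [8]. There is one store, with $E=P^i=P^o=1$ and $\eta=1/2$, and every mean demand is $30$. Every unit buying price exceeds every unit selling price. No optimal control contains both a purchase and a sale, since two neighbouring transactions of opposite sign could both be reduced at a profit.

The problem **P**$(s^+)$ is therefore symmetric in the periods, and its solution buys in at least one of them. The solution of **P**$(s^-)$ never buys. It follows that
$$\mathbb P(H_t>h)\ge\frac1{2h+1}.$$
Thus the decay in Theorem 2 is in general only polynomial, and the mean horizon may be infinite.

**Example 3: loop flows.** Place the stores of Example 1 at two different locations. Add a third location, which sends the *same* lossless flow, of either sign, to each of the other two. Kirchhoff's voltage law imposes this constraint in a triangle of equal reactances whose remaining side carries no flow. Let the mean demands be $(30.5,29.5,30)$ in middle periods, and $10$ and $50$ everywhere in low and high periods. Take $\sigma\le1/2$, with line capacities large enough not to bind. The three bands of prices remain separated, so the network is again $10$-cycling.

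In a middle period, let $30+u_1$, $30+u_2$ and $30+u_3$ be the demands including the withdrawals by the stores. The optimal flow is $(u_1+u_2-2u_3)/6$. The price at the first location is then $30+(5u_1-u_2+2u_3)/6$, and symmetrically at the second.

As before, (13) is optimal if each store sees equal prices in the two middle periods between which it carries energy. With $\hat z_i=z_i-1/2$, this condition is
$$\hat z_{i-1}+10\hat z_i+\hat z_{i+1}=\chi_i,\qquad0<i<n,$$
where $\chi_i$ depends only on the noise and $|\chi_i|\le8\sigma$.

Take $\hat z_0=0$, and take $\hat z_n$ to be $0$ or $1/4$. By diagonal dominance, each system has a unique solution, and it satisfies $|\hat z_i|\le1/2$. The difference of the two solutions satisfies the homogeneous recurrence, and is nonzero for every $i\ge1$. For given noise, the generation in a middle period determines $(u_1,u_2)$. Hence every middle period has $H_t=\infty$, for every realisation of the noise.

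## VII. Commentary and conclusions

For one store, exact locality in time follows from its reaching its bounds. For several stores this is not sufficient, as Example 1 shows. Under (A1) and (A2), locality is instead produced by irregularity in the data. A model driven by an exactly repeating typical day may therefore show a dependence on its terminal conditions which noisier data would remove. Whatever the demands, Theorem 1 allows the question to be decided under (A1) by solving two problems.

The proofs use the fact that each elementary exchange involves two nodes in a fixed ratio. This holds for stores and controllable lines with constant efficiencies, and so includes radial networks with proportional losses. Example 3 shows that the theorems are false in general for meshed networks obeying Kirchhoff's voltage law.

We have not treated leakage, prices which reach zero, or piecewise linear costs of generation. Nor do we claim that the exponent $1/19$ is sharp: Theorem 2 and Example 2 place the best exponent between $1/19$ and $1$. For cycling networks, the only remaining gap in the dependence on $\sigma$ is the logarithm in Theorem 3.
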